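# A Threshold for the Dependencies Forced by Weak Transitivity in a Sparse Random Independence Map

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphoid that satisfies weak transitivity, two variables are dependent if exactly one unblocked path joins them in the minimal undirected independence map $G$. We ask how many dependencies such a graphoid must have beyond these. We take $G$ to be an Erdős–Rényi graph with $n\to\infty$ nodes and a sufficiently large constant mean degree $d$. We draw a statement by picking two variables at random and leaving each other variable out of the conditioning set with probability $\lambda/d$. The unique path criterion then applies with probability tending to zero. Nevertheless, if $1+\varepsilon\le\lambda\le(1-\varepsilon)\ln d$, then in every weakly transitive graphoid with map $G$ almost every statement with an unblocked path is a dependence. The constant in front of $\ln d$ is optimal. We construct a weakly transitive graphoid with map $G$ in which the probability of dependence is at most $d^{-\varepsilon}$ if $\lambda\ge(1+\varepsilon)\ln d$, and tends to zero if $\lambda\ge400\ln d$. The probability cannot tend to zero if composition is assumed too.

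**Keywords:** graphical models, graphoids, weak transitivity, faithfulness, random graphs

## 1. Introduction

Let $M$ be a graphoid and $G$ its minimal undirected independence map. Two variables can be dependent in $M$ only if an unblocked path joins them in $G$. Graphical conditions that suffice for dependence were studied by Bouckaert (1995). For graphoids that satisfy weak transitivity, Becker et al. (2000) show that any unblocked path suffices when $G$ is a forest. Peña et al. (2009) show that, in an arbitrary graph, an unblocked path suffices if it is the only one. Peña (2010) gives a dual criterion for covariance graphs.

In a large graph with cycles, two distant nodes may typically be joined by many unblocked paths or by none. The unique path criterion then says little, and no sound criterion says more about pairs of nodes. This does not mean that $M$ can have few dependencies. Each statement may fail to be a dependence in some graphoid, while no single graphoid makes many of them fail.

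In this paper, we study the least possible proportion of dependencies when $G$ is a random graph of large constant mean degree $d$. The answer depends on the fraction $\lambda/d$ of variables that a statement leaves out. Let $\theta^2$ be the limiting probability that an unblocked path exists, which is positive iff $\lambda>1$. For $d$ large in terms of $\varepsilon$, we prove the following as $n\to\infty$.

| Range | Read by the unique path criterion | Least proportion of dependencies under weak transitivity |
|---|---|---|
| $1+\varepsilon\le\lambda\le(1-\varepsilon)\ln d$ | $0$ | $\theta^2$, the largest value possible |
| $\lambda\ge(1+\varepsilon)\ln d$ | $0$ | at most $d^{-\varepsilon}$ |
| $\lambda\ge400\ln d$ | $0$ | $0$ |

Thus, if a vanishing proportion of errors is tolerated, "exactly one path" can be improved to "some path" until a fraction of about $(\ln d)/d$ of the variables is left out, and no further. The last two rows come from one explicit graphoid, which is defined for every graph. It is an abstract independence model, and we do not claim that a probability distribution induces it.

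Earlier results on when every unblocked path gives a dependence are of a different kind. Meek (1995) and Amini et al. (2019) treat all statements in almost all distributions, whereas we treat almost all statements in all models. Sadeghi (2017) characterizes exact faithfulness by means of further axioms. Drton et al. (2024) study the consequences of one unfaithful independence in a directed Gaussian model. We know of no earlier work that identifies the threshold above.

Section 2 fixes the notation. Section 3 describes weak transitivity in terms of marginals, and Section 4 gives the construction. Section 5 counts the dependencies that can be read soundly. Sections 6 and 7 treat the two sides of the threshold, and Section 8 discusses what remains open.

## 2. Preliminaries

Models and undirected graphs (UGs) are defined over a set $\mathbf U$ of $n$ variables. Juxtaposition denotes union. An independence model is a graphoid if the following hold for all disjoint $\mathbf X,\mathbf Y,\mathbf Z,\mathbf W\subseteq\mathbf U$.

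- Symmetry: $\mathbf X\perp\mathbf Y|\mathbf Z\Rightarrow\mathbf Y\perp\mathbf X|\mathbf Z$.
- Decomposition: $\mathbf X\perp\mathbf{YW}|\mathbf Z\Rightarrow\mathbf X\perp\mathbf Y|\mathbf Z$.
- Weak union: $\mathbf X\perp\mathbf{YW}|\mathbf Z\Rightarrow\mathbf X\perp\mathbf Y|\mathbf{ZW}$.
- Contraction: $\mathbf X\perp\mathbf Y|\mathbf{ZW}\wedge\mathbf X\perp\mathbf W|\mathbf Z\Rightarrow\mathbf X\perp\mathbf{YW}|\mathbf Z$.
- Intersection: $\mathbf X\perp\mathbf Y|\mathbf{ZW}\wedge\mathbf X\perp\mathbf W|\mathbf{ZY}\Rightarrow\mathbf X\perp\mathbf{YW}|\mathbf Z$.

By convention, $\mathbf X\perp\emptyset|\mathbf Z$. A WT graphoid also satisfies weak transitivity: for a node $V\notin\mathbf{XYZ}$,
$$\mathbf X\perp\mathbf Y|\mathbf Z\wedge\mathbf X\perp\mathbf Y|\mathbf ZV\Rightarrow\mathbf X\perp V|\mathbf Z\vee V\perp\mathbf Y|\mathbf Z.$$
Composition is the property $\mathbf X\perp\mathbf Y|\mathbf Z\wedge\mathbf X\perp\mathbf W|\mathbf Z\Rightarrow\mathbf X\perp\mathbf{YW}|\mathbf Z$.

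The minimal undirected independence (MUI) map $G$ of a graphoid joins $X$ and $Y$ iff $X\not\perp Y|\mathbf U\setminus XY$. We write $sep(\mathbf X,\mathbf Y|\mathbf Z)$ if every path in $G$ between $\mathbf X$ and $\mathbf Y$ meets $\mathbf Z$. We write $con(X,Y|\mathbf Z)$ if exactly one path between $X$ and $Y$ avoids $\mathbf Z$. We use two known results.

- In a graphoid, $sep(\mathbf X,\mathbf Y|\mathbf Z)$ implies $\mathbf X\perp\mathbf Y|\mathbf Z$ (Pearl, 1988).
- In a WT graphoid, $con(X,Y|\mathbf Z)$ implies $X\not\perp Y|\mathbf Z$ (Peña et al., 2009, Theorem 5).

We write $G[\mathbf A]$ for the subgraph induced by $\mathbf A$, and call $\mathbf A$ connected if $G[\mathbf A]$ is. Let $N(\mathbf A)$ be the set of nodes outside $\mathbf A$ with a neighbor in $\mathbf A$, and let $N[\mathbf A]=\mathbf A\cup N(\mathbf A)$.

The *hidden set* of a statement $(X,Y|\mathbf Z)$ is $\mathbf H=\mathbf U\setminus XY\mathbf Z$. Let $G^{\mathbf H}$ be the UG over $\mathbf U\setminus\mathbf H$ in which two nodes are adjacent iff some path between them in $G$ has all its interior nodes in $\mathbf H$. Thus, $sep(X,Y|\mathbf Z)$ fails iff $X$ and $Y$ are adjacent in $G^{\mathbf H}$.

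Let $0<p<1$. In a *random statement*, $X$ and $Y$ are uniformly chosen distinct nodes, and every other node is hidden independently with probability $p$. For $p=1/2$, all the statements about pairs are equally likely. For a given $G$, we define three quantities.

- $con_p(G)$ is the probability that $con$ holds.
- $path_p(G)$ is the probability that $sep$ fails.
- $wt_p(G)$ is the minimum, over the WT graphoids with MUI map $G$, of the probability that the statement is a dependence.

The two results above give $con_p(G)\le wt_p(G)\le path_p(G)$.

The random graph $G(n,q)$ contains each edge independently with probability $q$. We set $q=d/n$ and $\lambda=pd$, keep $d$ and $p$ fixed, and let $n\to\infty$. We write whp for "with probability tending to one". Let $\theta$ be the largest solution of $1-\theta=e^{-\lambda\theta}$. Besides the Chernoff bounds, we use the following standard facts (Janson et al., 2000).

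- In a random graph with $m$ nodes and mean degree tending to $\lambda$, whp the largest component has $(\theta+o(1))m$ nodes and every other component has $o(m)$ nodes. If $\lambda>1$, then $\theta>0$ and $\lambda(1-\theta)<1$. Otherwise, $\theta=0$.
- In $G(n,d/n)$, whp every degree is below $\ln n$. For given $X$ and $Y$, whp the ball of radius $\ln\ln n$ around $X$ induces a tree and does not contain $Y$.

The first fact implies that $path_p(G)\to\theta^2$ in probability.

## 3. Marginals of Weak Transitivity Graphoids

For a graphoid $M$, let $M_{\mathbf H}$ be the MUI map of its marginal over $\mathbf U\setminus\mathbf H$. That is, $X$ and $Y$ are adjacent in $M_{\mathbf H}$ iff $X\not\perp Y|\mathbf U\setminus XY\mathbf H$. The next theorem restates the axioms in terms of these graphs. It is a variant of the description of independence models by elementary statements (Matúš, 1992).

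**Theorem 1** *For each $\mathbf H\subseteq\mathbf U$, let $L_{\mathbf H}$ be a UG over $\mathbf U\setminus\mathbf H$. There is a WT graphoid $M$ with $M_{\mathbf H}=L_{\mathbf H}$ for all $\mathbf H$ iff the following hold for all $\mathbf H$ and all distinct $X,Y,V\notin\mathbf H$.*

*(E1) If $X$ and $Y$ are adjacent in exactly one of $L_{\mathbf H}$ and $L_{\mathbf HV}$, then both are adjacent to $V$ in $L_{\mathbf H}$.*

*(E2) If $X$ and $Y$ are both adjacent to $V$ in $L_{\mathbf H}$, then they are adjacent in $L_{\mathbf H}$ or in $L_{\mathbf HV}$.*

**Proof** Let $M$ be a WT graphoid and let $\mathbf Z=\mathbf U\setminus XYV\mathbf H$. Suppose that $X\perp V|\mathbf ZY$. Then each of $X\perp Y|\mathbf ZV$ and $X\perp Y|\mathbf Z$ implies $X\perp YV|\mathbf Z$, by intersection and contraction respectively. Hence each implies the other, which proves (E1).

Suppose now that $X\perp Y|\mathbf ZV$ and $X\perp Y|\mathbf Z$. By weak transitivity and symmetry, we may assume that $X\perp V|\mathbf Z$. Contraction and weak union give $X\perp V|\mathbf ZY$, which proves (E2).

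For the converse, repeated use of (E1) gives the following.

$(*)$ If $X\notin\mathbf A$ has no neighbor in $\mathbf A$ in the graph $L_{\mathbf H}$, then $X$ has the same neighbors in $L_{\mathbf H}$ and $L_{\mathbf{HA}}$.

Declare $\mathbf X\perp\mathbf Y|\mathbf Z$ iff $L_{\mathbf U\setminus\mathbf{XYZ}}$ has no edge between $\mathbf X$ and $\mathbf Y$. Symmetry, weak union and intersection each concern a single graph and are immediate. Decomposition follows from $(*)$ with $\mathbf A=\mathbf W$, and contraction follows from $(*)$ with $\mathbf A=\mathbf Y$.

Finally, suppose that $\mathbf X\perp\mathbf Y|\mathbf Z$ and $\mathbf X\perp\mathbf Y|\mathbf ZV$. By (E2), $V$ cannot have neighbors in both $\mathbf X$ and $\mathbf Y$ in $L_{\mathbf U\setminus\mathbf{XYZ}V}$. Say that it has none in $\mathbf X$. Then $\mathbf X\perp\mathbf YV|\mathbf Z$, and so $\mathbf X\perp V|\mathbf Z$. ■

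In the rest of this section, $M$ is a WT graphoid with MUI map $G$. Neighbors are taken in $G$ unless another graph is named.

Sets in which no outside node has exactly one neighbor are known as forts in zero forcing (Brimkov et al., 2019). They are closely related to stopping sets in coding theory (Di et al., 2002). They enter our problem as follows.

**Lemma 2** *Let $\mathbf A$ be a maximal subset of $\mathbf U\setminus X\mathbf B$ such that $X\perp\mathbf A|\mathbf B$, and let $\mathbf F=\mathbf U\setminus\mathbf{AB}$. Then $\mathbf F$ is connected, and no node of $\mathbf A$ has exactly one neighbor in $\mathbf F$.*

**Proof** Let $\mathbf F_0$ be the component of $X$ in $G[\mathbf F]$. Then $sep(X,\mathbf F\setminus\mathbf F_0|\mathbf{AB})$. Contraction and maximality give $\mathbf F=\mathbf F_0$.

Suppose that $W\in\mathbf A$ has exactly one neighbor $V$ in $\mathbf F$, and let $\mathbf Z=\mathbf{AB}\setminus W$. Then $con(V,W|\mathbf Z)$ holds, whereas $X\perp W|\mathbf Z$ by weak union. Hence $V\ne X$. Since $sep(X,W|\mathbf ZV)$, weak transitivity gives $X\perp V|\mathbf Z$. Contraction gives $X\perp VW|\mathbf Z$, and weak union gives $X\perp V|\mathbf{AB}$. Contraction now gives $X\perp\mathbf AV|\mathbf B$, contradicting maximality. ■

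Property (E1) allows an edge to vanish when a common neighbor of its ends is hidden. We now show that this is unlikely when a dangling path of random length is hidden along with that neighbor.

**Lemma 3** *Let $V_0,\dots,V_k$ be an induced path of $G$ that avoids $XY\mathbf H$, where $X,Y\notin\mathbf H$. Suppose that none of $V_1,\dots,V_k$ has a neighbor in $XY\mathbf H$. Let $\mathbf H_j=\mathbf HV_0\cdots V_j$. Suppose that, in $M_{\mathbf H}$, the nodes $X$ and $Y$ are adjacent to each other or are both adjacent to $V_0$. Then they are adjacent in $M_{\mathbf H_j}$ for all but at most one $j\in\{0,\dots,k\}$.*

**Proof** Let $\mathbf H'_j=\mathbf H_j\setminus V_0$. Since $M_{\mathbf H}$ is a subgraph of $G^{\mathbf H}$, neither $X$ nor $Y$ is adjacent in it to any of $V_1,\dots,V_k$. By $(*)$, $X$ and $Y$ have the same neighbors in $M_{\mathbf H'_j}$ as in $M_{\mathbf H}$. If they are not both adjacent to $V_0$, then (E1) shows that they remain adjacent in every $M_{\mathbf H_j}$.

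Assume that both are adjacent to $V_0$, and that they are nonadjacent in $M_{\mathbf H_i}$ and $M_{\mathbf H_j}$ with $i<j$. In $M_{\mathbf H'_i}$, the node $V_0$ is adjacent to $X$ and $Y$, and it is adjacent to $V_{i+1}$ by $con$. Neither $X$ nor $Y$ is adjacent to $V_{i+1}$ there. By (E2), both are adjacent to $V_{i+1}$ in $M_{\mathbf H_i}$.

The nodes $V_{i+2},\dots,V_j$ have no neighbor in $XY\mathbf H_i$. By $(*)$, $X$ and $Y$ therefore have the same neighbors in $M_{\mathbf H_j\setminus V_{i+1}}$ as in $M_{\mathbf H_i}$. So they are nonadjacent in $M_{\mathbf H_j\setminus V_{i+1}}$ and share the neighbor $V_{i+1}$. By (E2), they are adjacent in $M_{\mathbf H_j}$, a contradiction. ■

## 4. A Weak Transitivity Graphoid with Few Dependencies

If the neighbors of $V$ in $L_{\mathbf H}$ are pairwise adjacent, then (E2) demands nothing, and (E1) allows any edges among them to vanish when $V$ is hidden. The difficulty is to delete edges in a way that does not depend on the order in which the nodes are hidden. Let $G$ be any UG, and write $D(\mathbf S)=\mathbf U\setminus N[\mathbf S]$.

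**Definition 4** *A set $\mathbf S\subseteq\mathbf U$ is a shield if*

*(S1) $|\mathbf S|\ge|D(\mathbf S)|+2$,*

*(S2) $\mathbf S$ is connected and remains so after deleting any one node, and*

*(S3) every node of $N(\mathbf S)$ has at least two neighbors in $\mathbf S$.*

*The blocks of any set $\mathbf S$ are the components of the UG over $\mathbf U\setminus\mathbf S$ formed by the edges of $G$ with at least one end in $D(\mathbf S)$.*

The blocks of $\emptyset$ are the components of $G$. If $\mathbf S\subseteq\mathbf S'$, then $D(\mathbf S')\subseteq D(\mathbf S)$, so every block of $\mathbf S'$ lies within a block of $\mathbf S$.

The union of two shields $\mathbf S_1$ and $\mathbf S_2$ is a shield. Conditions (S1) and (S3) are clear. For (S2), let $|\mathbf S_2|\ge|\mathbf S_1|$. By (S1), at least two nodes of $\mathbf S_2$ lie in $N[\mathbf S_1]$. After deleting any one node, one of these two survives. By (S3), it belongs to or is adjacent to what remains of $\mathbf S_1$. Hence the two connected remainders have a connected union.

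Let $S(\mathbf H)$ be the largest shield contained in $\mathbf H$, or $\emptyset$ if there is none.

**Theorem 5** *For every UG $G$, there is a WT graphoid $M(G)$ with MUI map $G$ and the following property. A statement $(X,Y|\mathbf Z)$ with hidden set $\mathbf H$ is a dependence iff $X$ and $Y$ are adjacent in $G^{\mathbf H}$ and lie in the same block of $S(\mathbf H)$.*

**Proof** Let $L_{\mathbf H}$ consist of the pairs described in the theorem. Then $L_\emptyset=G$, so it suffices to verify (E1) and (E2).

Let $Q(\mathbf H)$ be the component of $G[\mathbf H]$ that contains $S(\mathbf H)$, or $\emptyset$ if $S(\mathbf H)=\emptyset$. We first note the following.

$(\dagger)$ If $X$ and $Y$ are adjacent in $G^{\mathbf H}$ and $X$ has no neighbor in $Q(\mathbf H)$, then they lie in the same block of $S(\mathbf H)$.

Indeed, take a path from $X$ to $Y$ with interior in $\mathbf H$. Its interior, if nonempty, lies in a component of $G[\mathbf H]$ other than $Q(\mathbf H)$. Hence all its nodes except possibly $Y$ are in $D(S(\mathbf H))$.

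Now fix distinct $X,Y,V\notin\mathbf H$, and let $\mathbf S=S(\mathbf H)$ and $\mathbf S'=S(\mathbf HV)$. The nodes $X$ and $Y$ are adjacent in $G^{\mathbf HV}$ iff, in $G^{\mathbf H}$, they are adjacent to each other or are both adjacent to $V$.

*Case 1: $\mathbf S'=\mathbf S$.* The blocks do not change, so (E2) is immediate. Under the premise of (E1), $X$ and $Y$ share a block and are adjacent in $G^{\mathbf HV}$ but not in $G^{\mathbf H}$. So both are adjacent to $V$ in $G^{\mathbf H}$, and one of them has no neighbor in $Q(\mathbf H)$. By $(\dagger)$, $V$ lies in their block. This proves (E1).

*Case 2: $\mathbf S'\ne\mathbf S$.* Then $V\in\mathbf S'$ and $\mathbf S\subseteq\mathbf S'\setminus V$. By (S2), $\mathbf S'\setminus V$ lies in one component $\mathbf Q$ of $G[\mathbf H]$, and $V$ has a neighbor in $\mathbf Q$. By (S3), every neighbor of $V$ lies in $N[\mathbf Q]$.

It follows that $Q(\mathbf HV)=\mathbf QV$, and that the neighbors of $V$ in $G^{\mathbf H}$ are exactly the other nodes of $N(\mathbf Q)$. These are pairwise adjacent in $G^{\mathbf H}$. This proves (E2). It also shows that $X$ and $Y$ are adjacent in $G^{\mathbf HV}$ iff they are adjacent in $G^{\mathbf H}$.

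Under the premise of (E1), then, $X$ and $Y$ are adjacent in both of these graphs, lie in one block $\mathbf C$ of $\mathbf S$, and lie in different blocks of $\mathbf S'$. By $(\dagger)$ applied to $\mathbf HV$, both have a neighbor in $\mathbf QV$. So both are adjacent to $V$ in $G^{\mathbf H}$. It remains to show that $V\in\mathbf C$.

Suppose that $V\notin\mathbf C$. Then $\mathbf S\neq\emptyset$, because $X$ and $V$ lie in one component of $G$. We claim that $\mathbf S''=\mathbf S\cup(\mathbf S'\cap\mathbf C)$ is a shield.

- (S1) holds because $\mathbf S''\supseteq\mathbf S$.
- For (S2), delete at most one node, and let $A$ be a surviving node of $\mathbf S'\cap\mathbf C$. Take a path from $A$ to $\mathbf S$ within what remains of $\mathbf S'$. Its first node $A'$ outside $D(\mathbf S)$ lies in $N(\mathbf S)$, and the path up to $A'$ lies in $\mathbf C$. By (S3), $A'$ has a surviving neighbor in $\mathbf S$. What remains of $\mathbf S$ is connected, so (S2) holds.
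- For (S3), let $W\in N(\mathbf S'')$. If $W\in N(\mathbf S)$, we are done. Otherwise $W\in D(\mathbf S)$, so $W$ and all its neighbors lie in $\mathbf C$. Then $W\in N(\mathbf S')$, and its two neighbors in $\mathbf S'$ belong to $\mathbf S''$.

Since $\mathbf S''\subseteq\mathbf H$, maximality gives $\mathbf S'\cap\mathbf C=\emptyset$. The nodes of $\mathbf C\cap D(\mathbf S)$ have all their neighbors in $\mathbf C$, so they belong to $D(\mathbf S')$. Hence $\mathbf C$ is also a block of $\mathbf S'$. This contradicts that $X$ and $Y$ lie in different blocks of $\mathbf S'$. ■

**Example 1** *Let $G$ be the complete bipartite graph with four nodes on each side. The shields are the sets with at least two nodes on each side, and their blocks are singletons. So $M(G)$ agrees with separation until two nodes on each side are hidden, at which point all dependencies vanish. In particular, any two variables are marginally independent although $G$ is connected. Hence $M(G)$ violates composition.*

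## 5. The Dependencies That Can Be Read

We first check that sound criteria read almost nothing in a random graph. The first part of the next theorem is a routine use of the walk expansion of Gaussian covariances (Malioutov et al., 2006).

**Theorem 6** *If $con(X,Y|\mathbf Z)$ fails in a UG $G$, then $X\perp Y|\mathbf Z$ in some WT graphoid with MUI map $G$. Moreover, for $G=G(n,d/n)$ and any fixed $d$ and $p$, $con_p(G)\to0$ in probability.*

**Proof** If $sep(X,Y|\mathbf Z)$ holds, take $M(G)$. Otherwise, two paths $\pi_1$ and $\pi_2$ avoid $\mathbf Z$, and some edge $e$ lies on $\pi_1$ but not on $\pi_2$. Give $e$ a weight in $(-1/n,0)$ and every other edge of $G$ a weight in $(0,1/n)$, and let $R$ be the weighted adjacency matrix. The Gaussian distribution with precision matrix $I-R$ is regular and has MUI map $G$. It is therefore a WT graphoid (see Peña et al., 2009, Section 3).

The conditional covariance of $X$ and $Y$ is the total weight of the walks between them that avoid $\mathbf Z$. It becomes negative as the weights outside $\pi_1$ tend to zero, and positive as the weights outside $\pi_2$ tend to zero. The admissible weights form a convex set, so the covariance vanishes for some of them.

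For the second claim, we may assume that $\lambda>1$. Fix $\ell$. Whp, $X$ and $Y$ are at distance greater than $\ell$. If $con$ holds, then every edge of the unique path is a bridge of $G[XY\mathbf H]$. Let $\sigma$ consist of the first $\ell+1$ nodes of the path. At most one of them has a neighbor in the largest component of $G[XY\mathbf H\setminus\sigma]$. The expected number of paths $\sigma$ from $X$ with this property is at most
$$\lambda^\ell(\ell+1)e^{-\lambda\theta\ell}+o(1)=(\ell+1)\big(\lambda(1-\theta)\big)^\ell+o(1).$$
Now let $\ell\to\infty$. ■

## 6. Below the Threshold

In this section, $G=G(n,d/n)$, $0<\varepsilon<1$ and $\lambda\ge1+\varepsilon$. Put
$$\eta=\frac{\varepsilon-\ln(1+\varepsilon)}4<\frac1{10},\qquad\alpha=\frac{\eta}{\lambda^2}.$$
Call $\mathbf F$ *closed at $X$* if $X\in\mathbf F\subseteq X\mathbf H$, $\mathbf F$ is connected, and no node of $\mathbf H\setminus\mathbf F$ has exactly one neighbor in $\mathbf F$.

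**Lemma 7** *Let $\mathbf H$ contain each node of $\mathbf U\setminus X$, or each node of $\mathbf U\setminus XY$, independently with probability $p$. Whp, every set closed at $X$ either contains more than $\alpha pn$ nodes of $\mathbf H$, or has fewer than $\ln\ln n$ nodes and is the component of $X$ in $G[X\mathbf H]$.*

**Proof** Let $s\le\alpha pn+1$. By counting spanning trees, the expected number of closed sets of size $s$ is at most
$$\binom n{s-1}s^{s-2}(pq)^{s-1}\left(1-psq(1-q)^{s-1}\right)^{n-s-1}\le(e\lambda)^se^{-s\lambda(1-2\alpha\lambda-o(1))}\le e^{-\eta s}.$$
The last step uses $\lambda-1-\ln\lambda\ge4\eta$. So whp no closed set has size between $\ln\ln n$ and $\alpha pn+1$.

Whp, a smaller closed set $\mathbf F$ lies, together with $N(\mathbf F)$, in a ball that induces a tree. Then every node of $N(\mathbf F)$ has exactly one neighbor in $\mathbf F$, so none is in $\mathbf H$. ■

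The next lemma is where the threshold appears. A hidden node has about $de^{-\lambda}$ neighbors with no other hidden neighbor, and this number is large when $\lambda\le(1-\varepsilon)\ln d$.

**Lemma 8** *Let $\lambda\le(1-\varepsilon)\ln d$, with $d$ sufficiently large in terms of $\varepsilon$. There is a constant $\beta>0$ such that the following holds whp for the hidden set $\mathbf H$ of a random statement. There is a connected set $\mathbf Q\subseteq D(\mathbf H)$ of size $\Omega(n)$ such that, for all $\mathbf F,\mathbf F'\subseteq\mathbf H$ of size greater than $\alpha pn$, at least $2\beta n$ nodes $C$ are the middle node of a path $A,C,A'$ with these properties.*

*(i) The three nodes lie outside $\mathbf{HQ}$, and each has a neighbor in $\mathbf Q$.*

*(ii) $C$ has no neighbor in $\mathbf H$.*

*(iii) $A$ and $A'$ each have exactly one neighbor in $\mathbf H$, lying in $\mathbf F$ and $\mathbf F'$ respectively.*

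**Proof** Let $\kappa=de^{-\lambda}\ge d^\varepsilon$. We may assume that $p\le1/5$. Among the nodes outside $XY\mathbf H$, let $\mathbf D$ contain those with no neighbor in $\mathbf H$, and let $\mathbf P$ contain those with exactly one. Whp,
$$|\mathbf H|\sim pn,\qquad|\mathbf D|\sim(1-p)e^{-\lambda}n,\qquad|\mathbf P|\sim(1-p)\lambda e^{-\lambda}n.$$
These sets are independent of the edges that do not meet $\mathbf H$. Split $\mathbf D$ into halves $\mathbf D_0$ and $\mathbf D_1$, each of size at least $e^{-\lambda}n/3$.

The graph $G[\mathbf D_1]$ has mean degree at least $\kappa/3$. So whp it has a component $\mathbf Q$ with at least half of its nodes. Each node of $\mathbf{PD}_0$ has a neighbor in $\mathbf Q$ independently, with probability at least $1-e^{-\kappa/6}\ge1/2$. Let $\mathbf P'$ contain the nodes of $\mathbf P$ that do. Whp, $|\mathbf P'|\ge\lambda e^{-\lambda}n/4=\kappa pn/4$.

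The hidden neighbors of the nodes of $\mathbf P'$ are independent and uniform on $\mathbf H$. So whp at most $(e^{-\kappa/4}+o(1))pn\le\alpha pn/4$ hidden nodes have no neighbor in $\mathbf P'$. Hence, for each $\mathbf F$ and $\mathbf F'$, we can choose two disjoint subsets of $\mathbf P'$ of size $\lfloor\alpha pn/3\rfloor$ whose hidden neighbors lie in $\mathbf F$ and $\mathbf F'$ respectively.

The edges between $\mathbf D_0$ and $\mathbf{PQ}$ have not yet been used. Each $C\in\mathbf D_0$ has a neighbor in $\mathbf Q$ and in both chosen subsets, independently, with probability at least
$$\tfrac12\left(1-e^{-\alpha\lambda/3}\right)^2-o(1)\ge\tau,\qquad\text{where }\tau=\frac{\eta^2}{20\lambda^2}.$$
Put $\beta=\tau e^{-\lambda}/12$. By the Chernoff bound, fewer than $2\beta n$ nodes succeed with probability at most
$$\exp\left(-\frac{\tau e^{-\lambda}n}{24}\right)=\exp\left(-\frac{\eta^2\kappa}{480\lambda^3}\,pn\right).$$
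Since $\kappa/\lambda^3\ge d^\varepsilon/\ln^3d$, a union bound over the at most $4^{|\mathbf H|}$ pairs $\mathbf F,\mathbf F'$ finishes the proof. ■

We now prove the lower bound. We hide a few more nodes at a random place in the graph. This rarely destroys a dependence and often repairs a missing one, yet it hardly changes the distribution of $\mathbf H$. Hence missing dependencies must be rare. Arguments of this general kind are used to prove uniqueness of large percolation clusters (see, for instance, Alon et al., 2004).

**Theorem 9** *For every $0<\varepsilon<1$ there is a $d_0$ such that, if $d\ge d_0$ and $1+\varepsilon\le pd\le(1-\varepsilon)\ln d$, then $path_p(G)-wt_p(G)\to0$ in probability for $G=G(n,d/n)$. In particular, $wt_p(G)\to\theta^2$.*

**Proof** For each $G$, choose a graphoid $M$ that attains $wt_p(G)$. Let $\mathcal E$ be the event that $X$ and $Y$ are adjacent in $G^{\mathbf H}$ but not in $M_{\mathbf H}$. It suffices to show that $\Pr(\mathcal E)\to0$ when both the graph and the statement are random.

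*The modification.* Fix an integer $k\ge11$, and an integer $b$ to be chosen later. A *candidate* is a path $a=(A,C,A')$ such that the ball $\mathbf B_a$ of radius $k+2$ around $C$ induces a tree, avoids $X$ and $Y$, and contains only nodes of degree at most $b$ in $G$.

A candidate is *eligible* for $\mathbf H$ if $A,A'\notin\mathbf H$, $C\in D(\mathbf H)$, and each of its three nodes has a *tail*. A tail is a path that starts at that node and continues through $k$ further nodes of $D(\mathbf H)\setminus ACA'$. Choose the tails by a fixed rule. Since $\mathbf B_a$ induces a tree, the tails are disjoint induced paths, joined only by the edges $AC$ and $CA'$.

For an eligible $a$, obtain $\mathbf H^a$ from $\mathbf H$ by hiding $C$, $A$ and $A'$ in this order. With each of them, hide the next $j$ nodes of its tail, where $j$ is drawn independently and uniformly from $\{0,\dots,k\}$. Lemma 3 applies at each step, to any pair among $X$, $Y$ and the nodes of $a$ that remain after that step. It has two consequences.

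- If $X$ and $Y$ are adjacent in $M_{\mathbf H}$, then they are adjacent in $M_{\mathbf H^a}$ with probability at least $1-3/(k+1)$.
- Call an eligible $a$ *useful* if $X,A,C,A',Y$ is a path in $M_{\mathbf H}$. In that case, $X$ and $Y$ are adjacent in $M_{\mathbf H^a}$ with probability at least $1-6/(k+1)\ge1/2$. To see this, apply Lemma 3 to the pairs $XA$, $AA'$ and $A'Y$ in the first step, to $XA'$ and $A'Y$ in the second, and to $XY$ in the third.

*Many candidates are useful.* Let $\mathbf B$ be the set of neighbors of $X$ in $M_{\mathbf H}$. By intersection, $X\perp\mathbf U\setminus X\mathbf{BH}\,|\,\mathbf B$. Extend $\mathbf U\setminus X\mathbf{BH}$ to a maximal set as in Lemma 2. We obtain a connected set $\mathbf F_X\subseteq X\mathbf H$ containing $X$, such that every outside node with exactly one neighbor in $\mathbf F_X$ belongs to $\mathbf B$. In particular, $\mathbf F_X$ is closed at $X$. Define $\mathbf F_Y$ likewise.

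On $\mathcal E$, the component of $X$ in $G[X\mathbf H]$ is adjacent to $Y$, and whp $Y$ is at distance greater than $\ln\ln n$ from $X$. So Lemma 7 shows that, except with probability $o(1)$, $\mathcal E$ implies that $\mathbf F_X$ contains more than $\alpha pn$ hidden nodes. The same holds for $\mathbf F_Y$. Apply Lemma 8 to $\mathbf F_X\setminus X$ and $\mathbf F_Y\setminus Y$.

Any path supplied by Lemma 8 that is a candidate is useful. It has tails inside $\mathbf Q$, because $\mathbf Q$ is connected and too large to lie within $\mathbf B_a$. The node $A$ has exactly one neighbor in $\mathbf F_X$, so it is adjacent to $X$ in $M_{\mathbf H}$. Likewise, $A'$ is adjacent to $Y$. The edges $AC$ and $CA'$ belong to $M_{\mathbf H}$ by $con$, since $C$ has no hidden neighbor.

The expected number of nodes $C$ whose ball violates the conditions for a candidate is at most $(\zeta_b+o(1))n$, where $\zeta_b\to0$ as $b\to\infty$ with $k$ fixed. Choose $b$ so that $\zeta_b\le\beta/k$. Let $\mathcal E'$ be the event that $\mathcal E$ occurs and at least $\beta n$ candidates are useful. By Markov's inequality,
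$$\Pr(\mathcal E)\le\Pr(\mathcal E')+1/k+o(1).\tag{1}$$

*Gains and losses balance.* Condition on $G$, $X$ and $Y$. Let $f(\mathbf H)$ indicate that $X$ and $Y$ are adjacent in $M_{\mathbf H}$, and let $I_a(\mathbf H)$ indicate that $a$ is eligible. Summing over the candidates, put
$$\Phi=\sum_a\mathrm E\big[I_a(\mathbf H)\,(f(\mathbf H^a)-f(\mathbf H))\big].$$

Eligibility and the modification involve only $\mathbf H\cap\mathbf B_a$, which is independent of the rest of $\mathbf H$. Therefore $\mathrm E[I_af(\mathbf H^a)]=\mathrm E[g_a(\mathbf H\cap\mathbf B_a)f(\mathbf H)]$, where
$$g_a(\mathbf J)=\frac{\Pr(I_a=1,\ \mathbf H^a\cap\mathbf B_a=\mathbf J)}{\Pr(\mathbf H\cap\mathbf B_a=\mathbf J)}.$$
The variable $\xi_a=g_a-I_a$ has mean zero, depends only on $\mathbf H\cap\mathbf B_a$, and is bounded in terms of $p$, $k$ and $b$. By the degree condition, there are $O(n)$ candidates, and each $\mathbf B_a$ meets the balls of boundedly many others. Thus $\sum_a\xi_a$ has variance $O(n)$, and
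$$|\Phi|=\Big|\mathrm E\Big[f\sum_a\xi_a\Big]\Big|=O(\sqrt n),$$
uniformly in $G$, $X$ and $Y$.

Now average over $G$, $X$ and $Y$. The expected number of candidates is at most $d^2n$. When $f(\mathbf H)=0$, no candidate contributes negatively to $\Phi$. So the two consequences of Lemma 3 give
$$\mathrm E\,\Phi\ge\frac{\beta n}2\Pr(\mathcal E')-\frac{3d^2n}{k+1}.$$
Together with (1), this yields
$$\limsup_{n\to\infty}\Pr(\mathcal E)\le\frac{6d^2}{\beta(k+1)}+\frac1k.$$
The constant $\beta$ does not depend on $k$, so we may let $k\to\infty$. ■

## 7. Above the Threshold

Above the threshold, the hidden set contains a shield that is adjacent to nearly every node. We find it by peeling. The bound on the blocks follows a familiar pattern from the analysis of sparse random structures (see, for instance, Galanis et al., 2021).

**Lemma 10** *Let $0<\varepsilon\le1$ and $c\ge1+\varepsilon$. Let $\lambda=c\ln d$, with $d$ sufficiently large in terms of $\varepsilon$ and $c$. Let $G=G(n,d/n)$, and let $\mathbf H$ contain each node of $\mathbf U$ independently with probability $p$. Whp, $\mathbf H$ contains a shield whose non-singleton blocks cover at most $nd^{-\varepsilon/2}/2$ nodes. If $\varepsilon=1$ and $c=400$, then whp every block of this shield has at most $2\ln^2n$ nodes.*

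**Proof** Condition on $\mathbf H$, with $h=|\mathbf H|\sim pn$. Put
$$r=\lceil2+2/\varepsilon\rceil,\qquad K=14r+4,\qquad a_0=nd^{-1-\varepsilon/2}.$$
Let $\mathbf W_0$ be the set of nodes with fewer than $K$ neighbors in $\mathbf H$. The following five properties hold whp.

(P1) *Every set of $1\le a\le a_0$ nodes spans fewer than $ra$ edges.* The expected number of exceptions of size $a$ is at most $[(en/a)(aq)^r]^a\le(eaq)^a$, because $(aq)^{r-2}\le1/d$. These terms sum to $o(1)$.

(P2) *Every subset of $\mathbf H$ with $1\le a\le h/(10\lambda^2)$ nodes spans fewer than $2a$ edges.* The corresponding bound is $[(eh/a)(eaq/4)^2]^a\le(2\lambda^2a/h)^a$. These terms also sum to $o(1)$.

(P3) *If $\mathbf A,\mathbf R\subseteq\mathbf H$, $h/(10\lambda^2)\le|\mathbf A|\le h/2$ and $|\mathbf R|\le|\mathbf A|/2$, then some edge joins $\mathbf A$ to $\mathbf H\setminus\mathbf{AR}$.* For $|\mathbf A|=a$, the expected number of exceptions is at most $(eh/a)^{2a}e^{-qah/4}\le[(10e\lambda^2)^2e^{-\lambda/5}]^a\le2^{-a}$.

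(P4) *$|\mathbf W_0|\le nd^{-1-2\varepsilon/3}$.* A node lies in $\mathbf W_0$ with probability at most $K\lambda^Ke^{-\lambda}+o(1)$, which is less than $d^{-1-2\varepsilon/3}/2$. The indicators for two nodes have covariance $O(1/n)$, so Chebyshev's inequality applies.

(P5) *If $|\mathbf A|\le a_0/8$, then $|N[\mathbf A]|\le nd^{-\varepsilon/2}/2$.* A set of size $a=\lfloor a_0/8\rfloor$ meets more than $3da$ edges with probability at most $e^{-da}$, and there are at most $(en/a)^a$ such sets.

Start with $\mathbf W=\mathbf W_0$. While some node outside $\mathbf W$ has at most four neighbors in $\mathbf H\setminus N[\mathbf W]$, add it to $\mathbf W$. When the process stops, let $\mathbf S=\mathbf H\setminus N[\mathbf W]$. Every node outside $\mathbf W$ has at least five neighbors in $\mathbf S$. Hence $D(\mathbf S)=\mathbf W$, and (S3) holds.

Say that a hidden node is *removed* when it enters $N[\mathbf W]$. A node of $\mathbf W_0$ has at most $K$ hidden nodes in its closed neighborhood. A node added later removes at most five, and at least $K-4$ of its neighbors were removed before.

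Let $\mathbf C$ be a block of $\mathbf S$ that meets $\mathbf W$, and let $j=|\mathbf C\cap\mathbf W_0|$. Nodes of $\mathbf W$ at distance at most two share a block. So the neighbors of a node of $\mathbf C\cap\mathbf W$ are removed only by nodes of $\mathbf C\cap\mathbf W$. In particular, $j\ge1$.

Suppose that at least $m=Kj$ nodes of $\mathbf C$ are added during the process. The first $m$ of them and the $j$ initial nodes remove at most $5m+Kj=6m$ nodes. These removed nodes and the $m$ added nodes form a set of size at most $7m$ that spans at least $(K-4)m/2=7rm$ edges. By (P4), $7m\le a_0$, so this contradicts (P1). Therefore
$$|\mathbf C\cap\mathbf W|\le(K+1)\,|\mathbf C\cap\mathbf W_0|.\tag{2}$$

For large $d$, (2) and (P4) give $|\mathbf W|\le a_0/8$ and $|\mathbf H\setminus\mathbf S|\le K|\mathbf W|\le a_0$. Moreover, $a_0+1\le h/(20\lambda^2)$. This proves (S1).

For (S2), suppose that $\mathbf S$ is disconnected after deleting at most one node, and let $\mathbf A$ be a smallest component. Every node of $\mathbf A$ has at least four neighbors in $\mathbf A$, so (P2) gives $|\mathbf A|>h/(10\lambda^2)$. This contradicts (P3), with $\mathbf R$ consisting of $\mathbf H\setminus\mathbf S$ and the deleted node.

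So $\mathbf S$ is a shield. Its non-singleton blocks lie in $N[\mathbf W]$, and (P5) proves the first claim.

Now let $\varepsilon=1$ and $c=400$, so that $K=60$. Suppose that a block contains $w\ge\ln n$ nodes of $\mathbf W$. These can be joined one at a time by paths of length at most two. So they lie in a tree in $G$ with $t$ nodes, where $w\le t\le2w\le h/2$. By (2), at least $t/122$ nodes of the tree belong to $\mathbf W_0$.

For a given tree, each of its nodes has fewer than $K$ hidden neighbors outside the tree with probability at most $e^{-\lambda/3}$. These events are independent of each other and of the edges of the tree. The expected number of such trees with $t$ nodes is thus at most
$$\binom ntt^{t-2}q^{t-1}\,2^te^{-\lambda t/366}\le n\left(2e\,d^{1-400/366}\right)^t\le ne^{-2t}.$$
The sum over $t\ge\ln n$ is $o(1)$. So whp every block has fewer than $\ln n$ nodes of $\mathbf W$. Since whp all degrees are below $\ln n$, the second claim follows. ■

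**Theorem 11** *For every $0<\varepsilon<1$ there is a $d_0$ such that the following hold for $d\ge d_0$ and $G=G(n,d/n)$.*

*(i) If $pd\ge(1+\varepsilon)\ln d$, then whp $wt_p(G)\le d^{-\varepsilon}$.*

*(ii) If $pd\ge400\ln d$, then $wt_p(G)\to0$ in probability.*

*Both bounds are achieved by $M(G)$.*

**Proof** By Theorem 5, it suffices to bound the probability that $X$ and $Y$ share a block of $S(\mathbf H)$. This event is decreasing in $\mathbf H$. So we may assume that $pd$ equals the stated lower bound and, since $d$ is large, that $(1-p)^2\ge1/2$.

The hidden set of a random statement is distributed as the set in Lemma 10 conditioned on avoiding $X$ and $Y$. This conditioning multiplies probabilities by at most two. The blocks of $S(\mathbf H)$ lie within those of the shield in Lemma 10. By Markov's inequality, whp $G$ is such that the conclusion of that lemma fails with probability $o(1)$ over $\mathbf H$. For such $G$, the required probability is at most $d^{-\varepsilon}/2+o(1)$ in case (i), and $o(1)$ in case (ii). ■

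**Example 2** *Let $p=1/2$ and let $d$ be large. The fraction of all the statements $(X,Y|\mathbf Z)$ that have an unblocked path tends to $\theta^2$, which is close to one. Yet the fraction that are dependencies in $M(G)$ tends to zero.*

Peña et al. (2009, Example 3) observe that composition adds nothing to the dependencies obtained by their rules of derivation. It does change how few dependencies a graphoid can have.

**Theorem 12** *For any fixed $d$ and $p$ with $pd>1$, there is a $\gamma>0$ such that the following holds whp for $G=G(n,d/n)$. In every WT graphoid with MUI map $G$ that satisfies composition, a random statement is a dependence with probability at least $\gamma$.*

**Proof** Choose $0<\varepsilon<1$ with $\lambda\ge1+\varepsilon$, and define $\alpha$ as in Section 6. Draw $X$ uniformly, and let $\mathbf H$ contain each other node independently with probability $p$. Put $\mathbf Z=\mathbf U\setminus X\mathbf H$ and $\mathbf A=\{Y\in\mathbf H:X\perp Y|\mathbf Z\}$. Given $G$, a random statement is a dependence with probability $\mathrm E|\mathbf H\setminus\mathbf A|/(p(n-1))$.

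By composition and decomposition, $\mathbf A$ is the largest set with $X\perp\mathbf A|\mathbf Z$. By Lemma 2, $X\mathbf H\setminus\mathbf A$ is closed at $X$. Whp $G$ is such that, with probability $\theta-o(1)$ over $X$ and $\mathbf H$, the component of $X$ in $G[X\mathbf H]$ has linear size and the conclusion of Lemma 7 holds. In that case $|\mathbf H\setminus\mathbf A|>\alpha pn$, whatever the graphoid. So we may take $\gamma=\alpha\theta/2$. ■

## 8. Discussion

We have measured how far the criterion of Peña et al. (2009) can be improved for statements about pairs, on random graphs of large constant mean degree $d$. No sound criterion improves on it, and it reads a vanishing proportion of the statements. When the hidden fraction lies between $(1+\varepsilon)/d$ and $(1-\varepsilon)(\ln d)/d$, however, declaring a dependence whenever some unblocked path exists is almost always correct in every WT graphoid. When the hidden fraction exceeds $(1+\varepsilon)(\ln d)/d$, the same rule is wrong for most statements in $M(G)$.

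Peña et al. (2009) warn against concluding that two genes are dependent merely because a path joins them. Our results locate, on these graphs, where their assumptions cease to justify that conclusion even on average. The results are asymptotic, and we have not tried to make $d_0$ small. They also concern the presence of a dependence and not its strength.

Two questions remain open. First, for $(1+\varepsilon)\ln d\le\lambda<400\ln d$, we have shown that $wt_p(G)\le d^{-\varepsilon}$ but not that it tends to zero with $n$. Second, Theorem 11 limits what follows from the WT graphoid properties alone. By Theorem 12, its second part has no analogue under composition, and hence none for regular Gaussian distributions. We do not know whether it has an analogue for strictly positive discrete distributions that satisfy weak transitivity.
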